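\documentclass[12pt]{extarticle}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\OO}{{\rm O}}
\newcommand{\trace}{{\rm trace}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\minmax}{\mathop{{\rm min/max}}}

\title{\bf The Multi-Eigenvector Problem:\\ A Proof by One Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Friedman and Ho\c{s}ten determined the complex critical points of $\trace(Z^TAZ)$ on the variety of orthonormal $k$-frames. We prove their theorem by writing a frame in echelon form and substituting one block of the Lagrange equations into the other. What remains is a diagonal linear system. The same calculation shows that the critical ideal is radical. As applications, we recover the critical points over flag varieties and correct a count in correspondence analysis.
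\end{abstract}

\section{Introduction}
For $1 \leq k \leq n$, the complex solutions of $Z^TZ = \Id_k$ in $n \times k$ matrices form the Stiefel variety $\mathcal V_{k,n}$. The square case $\mathcal V_{k,k}$ is the complex orthogonal group $\OO(k)$, which has pure dimension $\binom{k}{2}$. A real symmetric $n \times n$ matrix $A$ defines the \emph{multi-eigenvector problem}
\begin{align}\label{eq:problem}
  \minmax_{Z^TZ = \Id_k} \,\, \trace(Z^TAZ).
\end{align}
Its complex critical points are described by the main theorem of Friedman and Ho\c{s}ten \cite[Theorem 1.1]{FH}. They take $A$ to be generic. We assume only that its eigenvalues are distinct.

\begin{theorem}\label{thm:main}
Suppose that the real symmetric matrix $A$ has distinct eigenvalues $\lambda_1, \ldots, \lambda_n$, with orthonormal eigenvectors $u_1, \ldots, u_n$. For $I = \{i_1 < \cdots < i_k\}$, put $U_I = [u_{i_1} \cdots u_{i_k}]$. Then the complex critical points of \eqref{eq:problem} form the set
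\begin{align}\label{eq:union}
  \bigsqcup_{I \in \binom{[n]}{k}} \{ U_I Q \, : \, Q \in \OO(k) \}.
\end{align}
Each of these $\binom{n}{k}$ disjoint varieties is isomorphic to $\OO(k)$. Their union has dimension $\dim(\OO(k)) = \binom{k}{2}$ and degree $\binom{n}{k}\deg(\OO(k))$.
\end{theorem}

The value of $\dim(\OO(k))$ is misprinted as $\binom{n}{k}$ in \cite{FH}. A formula for $\deg(\OO(k)) = 2\deg({\rm SO}(k))$ is given in \cite{BBBKR}.

Earlier arguments take one of two routes from the Lagrange equations $AZ = ZM$. The first diagonalizes the multiplier $M$ by a complex orthogonal matrix. This needs justification, because a complex symmetric matrix need not be diagonalizable. It is justified in \cite[Lemma 3.1]{FH} by passing to an eigenbasis of $A$ and counting eigenvalues of $M$. Lai, Lim, and Ye \cite[Theorem 3.3]{LLY}, who treat the corresponding problem on flag varieties, use the canonical form of complex symmetric matrices.

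The second route is the shortest that we know of. It identifies the critical points with frames of $A$-invariant subspaces, or with frames whose projection $ZZ^T$ commutes with $A$. It then appeals to the classification of such subspaces or projections. Over the reals this is classical \cite{BCC, EAS, HM}. For the complex case see \cite[Proposition 3.2]{FHR}, which extends \cite[Proposition 4.1]{FRS}.

Our proof eliminates $M$ instead of studying it, and it has no classification step. Once $A$ is written in the eigenbasis supplied by the statement, the critical set is found from a single fact: a matrix of rank $k$ has $k$ independent rows. The calculation is reversible, so it proves both inclusions together. Compared with the first route, this removes all spectral theory of complex symmetric matrices. Compared with the second, the saving is smaller: it removes the passage to subspaces or projections and the standard result that classifies them.

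The ingredients are not new. The Lagrange equations and the passage to an eigenbasis are as in \cite{FH}. The echelon form is the usual affine chart of the Grassmannian, in which invariant subspaces are known to satisfy a Riccati equation \cite{Dem, EAS}. For a diagonal matrix that equation is linear in every chart, as in the familiar computation of the torus fixed points of the Grassmannian. Our contribution is to observe that this calculation already proves Theorem~\ref{thm:main}.

Section~\ref{sec:echelon} contains the entire proof, and the rest of the paper draws consequences. In Section~\ref{sec:ideal}, we show that the critical ideal is radical (Corollary~\ref{cor:radical}). In Section~\ref{sec:flag}, we recover the critical points over flag varieties (Corollary~\ref{cor:flag}). In Section~\ref{sec:stats}, we turn to correspondence analysis (Corollary~\ref{cor:svd}).

\section{The Multi-Eigenvector Problem}

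\subsection{Critical points in echelon coordinates}\label{sec:echelon}
As in \cite{FH}, a point $Z \in \mathcal V_{k,n}$ is \emph{critical} if the gradient of the objective at $Z$ is a linear combination of the gradients of the constraints. The objective has gradient $2AZ$. A linear combination of the constraints has the form $\trace(M(Z^TZ - \Id_k))$ with $M$ symmetric, and its gradient is $2ZM$. Hence $Z \in \mathcal V_{k,n}$ is critical exactly when
\begin{align}\label{eq:lagrange}
  AZ = ZM \quad \text{for some } M \in \CC^{k \times k}.
\end{align}
We need not require $M$ to be symmetric, since \eqref{eq:lagrange} forces $M = Z^TAZ$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use $u_1, \ldots, u_n$ as the basis of $\CC^n$. This orthogonal change of coordinates preserves $Z^TZ = \Id_k$ and \eqref{eq:lagrange}, and it makes $A$ diagonal.

Let $Z \in \mathcal V_{k,n}$. Since $Z$ has rank $k$, it has $k$ independent rows. Let $I$ index any such set of rows. Listing the indices in $I$ first, we can write
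\begin{align*}
  Z = \begin{pmatrix} Q \\ XQ \end{pmatrix}, \qquad
  A = \begin{pmatrix} \Lambda_1 & 0 \\ 0 & \Lambda_2 \end{pmatrix},
\end{align*}
with $Q$ invertible and $X = (x_{ji})_{j \notin I,\, i \in I}$. The two blocks of \eqref{eq:lagrange} are
\begin{align*}
  \Lambda_1 Q = QM \qquad \text{and} \qquad \Lambda_2 XQ = XQM.
\end{align*}
The first has a unique solution $M$. Substituting $QM = \Lambda_1 Q$ into the second and cancelling $Q$, we obtain
\begin{align}\label{eq:chain}
  Z \text{ is critical} \iff \Lambda_2 X = X \Lambda_1
  \iff \text{all } (\lambda_j - \lambda_i)\,x_{ji} = 0 \iff X = 0.
\end{align}
Now $X = 0$ says that $Z = U_IQ$, and a matrix $U_IQ$ lies in $\mathcal V_{k,n}$ exactly when $Q^TQ = \Id_k$. So the critical set is the union \eqref{eq:union}.

The union is disjoint because $I$ is the set of nonzero rows of $U_IQ$. Each piece is the image of $\OO(k)$ under the injective linear map $Q \mapsto U_IQ$, so it is isomorphic to $\OO(k)$ and has the same dimension and degree. The degrees of disjoint varieties of the same pure dimension add, which gives the total $\binom{n}{k}\deg(\OO(k))$.
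\end{proof}

\begin{example}
Take $n = 3$, $k = 2$, and $I = \{1,2\}$. The equations in \eqref{eq:chain} are
$$(\lambda_3 - \lambda_1)\,x_{31} = (\lambda_3 - \lambda_2)\,x_{32} = 0.$$
Thus the third row of $Z$ vanishes, and the first two rows form a point of $\OO(2)$, which is a union of two conics. The three choices of $I$ give six conics, so the critical set is a curve of degree $12$. If instead $\lambda_3 = \lambda_1$, then $x_{31}$ may be any real number, and the critical frames span infinitely many planes. Hence the hypothesis on the eigenvalues cannot be dropped.
\end{example}

\subsection{The critical ideal}\label{sec:ideal}
Setting $M = Z^TAZ$ in \eqref{eq:lagrange} gives equations in $Z$ alone. The degree in Theorem~\ref{thm:main} is also the degree of the ideal that they generate.

\begin{corollary}\label{cor:radical}
For $A$ as in Theorem~\ref{thm:main}, the ideal $J = \langle Z^TZ - \Id_k,\, AZ - ZZ^TAZ \rangle \subset \CC[Z]$ is radical.
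\end{corollary}
\begin{proof}
We keep the notation of the proof above. As $I$ varies, the open sets $\det(Q) \neq 0$ cover $\mathcal V_{k,n}$. To derive \eqref{eq:chain} we inverted only $Q$ and the constants $\lambda_j - \lambda_i$, so the calculation is valid for matrices over any commutative $\CC$-algebra. Therefore $J$ becomes $\langle X,\, Q^TQ - \Id_k \rangle$ after inverting $\det(Q)$. This ideal defines a smooth scheme, because at $Q \in \OO(k)$ the differential $W \mapsto Q^TW + W^TQ$ attains any symmetric matrix $S$ at $W = QS/2$. Hence the scheme of $J$ is reduced.
\end{proof}

\subsection{Critical points over flag varieties}\label{sec:flag}
Fix distinct $c_1, \ldots, c_s \in \CC$ and positive integers $m_1, \ldots, m_s$ with sum $n$. Let $C$ be the matrix $\diag(c_1\Id_{m_1}, \ldots, c_s\Id_{m_s})$. The orbit ${\rm Fl}_C = \{ZCZ^T : Z \in \OO(n)\}$ is the \emph{isospectral model} of a flag variety. For $C = \diag(\Id_k, 0)$ it is the projection Grassmannian. The next result is known \cite[Theorems 3.3, 3.5, and 3.6]{FH}, \cite[Theorem 3.3]{LLY}. It follows by applying Theorem~\ref{thm:main} to each block of columns.

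\begin{corollary}\label{cor:flag}
Let $A$ be as in Theorem~\ref{thm:main}. The critical points of $\trace(AZCZ^T)$ on $\OO(n)$ are the matrices $[U_{I_1}Q_1 \, \cdots \, U_{I_s}Q_s]$, where $Q_a \in \OO(m_a)$ and $(I_1, \ldots, I_s)$ is an ordered partition of $[n]$ with $|I_a| = m_a$. The critical points of $\trace(AS)$ on ${\rm Fl}_C$ are the $\binom{n}{m_1, \ldots, m_s}$ matrices $\sum_a c_a U_{I_a}U_{I_a}^T$.
\end{corollary}
\begin{proof}
Split $Z \in \OO(n)$ into blocks $Z_a$ of $m_a$ columns and put $B = Z^TAZ$. The Lagrange condition is $AZC = ZM$ with $M$ symmetric. It says that $BC$ is symmetric, that is, $BC = CB$. This holds exactly when $B$ is block diagonal. Since $AZ = ZB$ and $Z$ is invertible, an equivalent condition is that every $Z_a$ satisfies \eqref{eq:lagrange}. By Theorem~\ref{thm:main}, this means $Z_a = U_{I_a}Q_a$ with $Q_a \in \OO(m_a)$. Such blocks form an orthogonal matrix exactly when the sets $I_a$ are disjoint.

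In characteristic zero, the map from an algebraic group onto one of its orbits has surjective differential everywhere. By the chain rule, $ZCZ^T$ is therefore critical on ${\rm Fl}_C$ if and only if $Z$ is critical on $\OO(n)$. This gives the listed matrices, which are distinct because the $c_a$ are.
\end{proof}

\section{A Problem from Statistics}\label{sec:stats}
Now let $A$ be a real $n \times p$ matrix with $k \leq n < p$. In \cite[Section 5.2]{FH}, correspondence analysis is reduced to the problem
\begin{align}\label{eq:ca}
  \max_{Y^TY = Z^TZ = \Id_k} \trace(Y^TAZ).
\end{align}
According to \cite[Theorem 5.2]{FH}, its critical set consists of $\binom{n}{k}$ copies of $\OO(k)$. That description omits a choice of signs. For $k = 1$, if $(y,z)$ is critical, then so is $(y,-z)$, and the two pairs lie in different $\OO(1)$-orbits. Such signs also occur in the real canonical correlation problem studied in \cite{SA}. Theorem~\ref{thm:main} yields the complete list.

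\begin{corollary}\label{cor:svd}
Suppose that $A = U\Sigma V^T$, where $U \in \OO(n)$ and $V \in \mathcal V_{n,p}$ are real and $\Sigma$ is diagonal with distinct positive diagonal entries. The complex critical points of \eqref{eq:ca} form $2^k\binom{n}{k}$ disjoint copies of $\OO(k)$, namely
$$\{(U_IQ,\, V_IDQ) \, : \, Q \in \OO(k)\}, \qquad I \in \tbinom{[n]}{k}, \quad D = \diag(\pm 1, \ldots, \pm 1).$$
\end{corollary}
\begin{proof}
The Lagrange equations are $AZ = YM$ and $A^TY = ZN$ with $M$ and $N$ symmetric. They give $M = Y^TAZ = N^T = N$, and hence $AA^TY = YM^2$. Theorem~\ref{thm:main}, applied to $AA^T$, shows that $Y = U_IQ$ for some $I$ and some $Q \in \OO(k)$.

Let $\Sigma_I$ be the principal submatrix of $\Sigma$ indexed by $I$, and put $L = QMQ^T$. Then $L^2 = \Sigma_I^2$. So $L$ commutes with a diagonal matrix whose diagonal entries are distinct, and $L$ is itself diagonal. Thus $L = D\Sigma_I$ for a sign matrix $D$, and $Z = A^TYM^{-1} = V_IDQ$.

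Conversely, each listed pair solves the Lagrange equations with $M = N = Q^TD\Sigma_IQ$. The copies are disjoint because $Y$ determines $I$ and $Q$, after which $Z$ determines $D$.
\end{proof}

\end{document}
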